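\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,xspace}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\pspace}{\textup{PSPACE}\xspace}
\newcommand{\sigtwo}{\ensuremath{\Sigma^{\mathrm P}_2}\xspace}
\newcommand{\pitwo}{\ensuremath{\Pi^{\mathrm P}_2}\xspace}
\newcommand{\ssat}{\textup{STACKELSAT}\xspace}
\newcommand{\smin}{\textup{STACKELMIN}\xspace}
\newcommand{\spoly}{\textup{STACKELPOLY}\xspace}
\newcommand{\mver}{\textup{METAOPVER}\xspace}
\newcommand{\pmver}{\textup{polyMETAOPVER}\xspace}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\add}{\mathit{add}}
\newcommand{\del}{\mathit{del}}
\newcommand{\apply}[1]{\llbracket #1\rrbracket}
\newcommand{\qacc}{q_{\mathrm{acc}}}

\title{On the Complexity of Stackelberg Planning:\\
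A Proof by a Single Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Stackelberg planning, a leader acts first in a propositional STRIPS task and
tries to make a follower's goal costly or unreachable. Behnke and Steinmetz
proved that the problem is \pspace-complete, and that it is \sigtwo-complete
when action costs are positive and both cost bounds are polynomial. They treat
the two cases with separate reductions and import four theorems. We prove both
results directly from the definitions of the two classes. One reduction, with
one action schema per player, gives all lower bounds: the leader writes part of
a Turing machine's input, and the follower runs the machine. Membership in
\pspace is a deterministic shortest-path computation. With two more actions,
the reduction also recovers the known complexity of meta-operator verification.
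\end{abstract}

\section{Introduction}

Stackelberg planning \citep{speicher} lets two players act, one after the
other, on the same set of facts. The \emph{leader} executes an action sequence,
and the \emph{follower} then looks for a cheapest way to its goal. The main
result of \citet{bs} locates the complexity of this model. Deciding whether the
leader can block the follower, or can force a given follower cost within a
given budget, is \pspace-complete (their Theorems~1 and~2). With positive
action costs and polynomial cost bounds, the latter question is
\sigtwo-complete (their Theorem~3).

Their proof has two independent halves. The first combines the
\pspace-completeness of classical planning \citep{bylander} with the theorems
of \citet{savitch} and of \citet{immerman} and \citet{szelep}. The second
starts from the \sigtwo-completeness of $\exists\forall$ quantified Boolean
formulas (QBF) \citep{stockmeyer,wrathall}. It needs actions that assign the
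leader's variables, actions that assign the follower's variables, actions that
evaluate the formula, and actions that punish a leader who skips a variable.

We observe that the second half needs no reduction of its own. The first half
already rests on Bylander's simulation of a Turing machine, and such a
simulation preserves time as well as space. If the leader may set some input
bits beforehand, it wins exactly when \emph{there is} a setting for which
\emph{all} runs fail to accept. For polynomial-space machines, this condition
expresses every language in \pspace. For polynomial-time machines, it is the
definition of \sigtwo. No formula has to be encoded, and the leader needs no
policing, because every state it can reach is a legal start configuration. For
the \pspace upper bound we compute distances between states deterministically,
so no nondeterministic computation has to be complemented.

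The resulting proof of the main result (Theorems~\ref{thm:pspace}
and~\ref{thm:poly}) invokes none of the four theorems above. It does use two
classical ideas, Savitch's path halving and Bylander's encoding, and each is
proved in full in a short lemma. Table~\ref{tab:overview} compares the two
proofs. We add two by-products on which the main proof does not depend: a QBF
reduction with a single action schema, and a short treatment of meta-operator
verification.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Claim & \citet{bs} & This paper\\
\midrule
\ssat, \smin in \pspace & Bylander, Savitch, & Lemma~\ref{lem:dist}\\
 & Immerman--Szelepcs\'enyi & \\
\ssat, \smin \pspace-hard & Bylander, complemented & Lemma~\ref{lem:sim}\\
\spoly in \sigtwo & quantify over both plans & the same\\
\spoly \sigtwo-hard & QBF completeness and & Lemma~\ref{lem:sim}\\
 & a dedicated reduction & \\
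\bottomrule
\end{tabular}
\caption{What each part of the main result relies on. \spoly assumes positive
action costs and polynomial cost bounds.}
\label{tab:overview}
\end{table}

\section{Background}

\paragraph{Classical Planning}
A STRIPS task $\Pi=\langle V,A,I,G\rangle$ has finite sets $V$ of \emph{facts}
and $A$ of \emph{actions}, an initial state $I\subseteq V$, and a goal
$G\subseteq V$. \emph{States} are subsets of $V$. An action $a$ is given by a
conjunction of literals $\pre(a)$, sets $\add(a),\del(a)\subseteq V$, and a
cost $c(a)\in\mathbb N_0$. If $s\models\pre(a)$, then $a$ is \emph{applicable}
in $s$ and leads to $s\apply{a}=(s\setminus\del(a))\cup\add(a)$. A sequence
$\pi$ is applied action by action, and $c(\pi)$ is its total cost. A
\emph{plan} is a sequence that leads from $I$ to a superset of $G$. All numbers
are written in binary. For $P,P'\subseteq V$, we write $P\to P'$ for the
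unit-cost action that requires the facts in $P$, deletes $P$, and adds $P'$.

\paragraph{Stackelberg Planning}
A Stackelberg task $\Pi^{LF}=\langle V,A^L,A^F,I,G^F\rangle$ has one action set
for each player. Any sequence $\pi^L$ over $A^L$ that is applicable in $I$ is a
\emph{leader plan}. The follower's cost $c^F(\pi^L)$ is the least cost of a
plan for $\langle V,A^F,I\apply{\pi^L},G^F\rangle$, or $\infty$ if there is
none.

\paragraph{Complexity Classes}
Our Turing machines have one tape with cells $1,2,\dots$, an alphabet $\Gamma$,
and control states $Q$. A machine starts in $q_0$ with its head on cell~$1$,
never leaves the tape, and accepts by halting in $\qacc$. A transition
$(q,\gamma,q',\gamma',e)$ reads $\gamma$ in state $q$, writes $\gamma'$, enters
$q'$, and moves the head by $e\in\{-1,0,1\}$. Machines may be nondeterministic,
in which case time and space bounds apply to all runs.

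A language $K$ is in \pspace if a deterministic machine decides it in
polynomial space. It is in \sigtwo if there are a polynomial $r$ and a
polynomial-time predicate $R$ with
\begin{equation}\label{eq:sigma}
w\in K\iff \exists x\in\{0,1\}^{r(|w|)}\ \forall y\in\{0,1\}^{r(|w|)}:\
R(w,x,y)
\end{equation}
\citep[see][Chapters 4 and 5]{ab}. The class \pitwo consists of the complements
of the languages in \sigtwo. Hardness refers to polynomial-time many-one
reductions.

\section{Decision Problems of Stackelberg Planning}

All decision problems in this paper are those of \citet{bs}. We begin with the
two unrestricted ones.

\begin{definition}[\ssat]
The input is $\Pi^{LF}$. The question is whether $c^F(\pi^L)=\infty$ for some
leader plan $\pi^L$.
\end{definition}

\begin{definition}[\smin]
The input is $\Pi^{LF}$ and $B^L,B^F\in\mathbb N_0$. The question is whether
$c(\pi^L)\le B^L$ and $c^F(\pi^L)\ge B^F$ for some leader plan $\pi^L$.
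\end{definition}

Both are questions about distances. Let $d_A(s,t)$ be the least cost of a
sequence over $A$ that leads from state $s$ to state $t$, or $\infty$ if there
is none. The halving idea of \citet{savitch} computes this number exactly.

\begin{lemma}\label{lem:dist}
Given $V$, $A$, $s$ and $t$, the value $d_A(s,t)$ can be computed
deterministically in polynomial space.
\end{lemma}

\begin{proof}
Let $D_k(s,t)$ be the same minimum, taken over sequences of at most $2^k$
actions. We obtain $D_0$ by inspecting $A$, and cutting a sequence in the
middle gives
\[
D_{k+1}(s,t)=\min_{u\subseteq V}\bigl(D_k(s,u)+D_k(u,t)\bigr).
\]
Removing a cycle never increases the cost, so $d_A=D_{|V|}$. Evaluate the
recursion depth-first. Its depth is $|V|$, and each level stores three states
and two values. Every finite value is at most $2^{|V|}$ times the largest
action cost, and thus has polynomially many bits.
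\end{proof}

Next comes the reduction. For a machine $M$ and a polynomial $r$, let
\[
K(M,r)=\{\,w \mid \text{for some } x\in\{0,1\}^{r(|w|)},\
M \text{ has no accepting run on } x\#w\,\}.
\]
The follower's part of the construction is a version of the machine encoding of
\citet{bylander}.

\begin{lemma}\label{lem:sim}
Fix a polynomial-space machine $M$ and a polynomial $r$. From a word $w$ one
can compute in polynomial time a unit-cost Stackelberg task, with fact set $V$,
such that:
\begin{enumerate}
\item[(a)] If $w\in K(M,r)$, then some leader plan has $c(\pi^L)\le|V|$ and
$c^F(\pi^L)=\infty$.
\item[(b)] If $w\notin K(M,r)$, then every leader plan has
$c^F(\pi^L)<2^{|V|}$, and even $c^F(\pi^L)<|V|$ if $M$ runs in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=r(|w|)$. Choose $m\ge n+1+|w|$, polynomial in $|w|$, such that all runs
on the inputs $x\#w$ with $x\in\{0,1\}^n$ stay within the cells
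$[m]=\{1,\dots,m\}$. If $M$ runs in polynomial time, let $m$ also bound the
length of these runs. Take the disjoint union
\[
V=Q\cup[m]\cup([m]\times\Gamma).
\]
We identify the configuration that has control state $q$, head position $i$ and
tape $\gamma_1\dots\gamma_m$ with the state
$\{q,i,(1,\gamma_1),\dots,(m,\gamma_m)\}$. Let $s_x$ be the start configuration
on $x\#w$. Set $I=s_{0^n}$ and $G^F=\{\qacc\}$. The actions are
\begin{align*}
\text{leader:}&\quad \{(j,0)\}\to\{(j,1)\},\\
\text{follower:}&\quad \{q,\,i,\,(i,\gamma)\}\to\{q',\,i+e,\,(i,\gamma')\},
\end{align*}
for all $j\in[n]$, all transitions $(q,\gamma,q',\gamma',e)$ of $M$, and all
$i$ with $i,i+e\in[m]$.

The leader can reach exactly the states $s_x$, each with at most $n\le|V|$
actions. In a configuration, the applicable follower actions are the moves of
$M$ that stay within $[m]$, and each leads to the corresponding next
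configuration. Hence the follower's plans from $s_x$ are, step for step, the
accepting runs on $x\#w$. This proves~(a), and shows that in case~(b) the
follower always has a plan. A shortest plan repeats no state, so it has fewer
than $2^{|V|}$ actions. If $M$ runs in polynomial time, it has at most $m<|V|$
actions.
\end{proof}

\begin{theorem}\label{thm:pspace}
\ssat and \smin are \pspace-complete.
\end{theorem}

\begin{proof}
\underline{Membership:} The follower's cost depends only on the state in which
the leader stops. So an instance of \smin is positive iff
\[
\exists s\subseteq V:\quad d_{A^L}(I,s)\le B^L\quad\text{and}\quad
d_{A^F}(s,t)\ge B^F\text{ for all states } t\supseteq G^F.
\]
For \ssat, replace the two comparisons by ``$<\infty$'' and ``$=\infty$''. Loop
over all $s$ and $t$ and apply Lemma~\ref{lem:dist}, reusing space.

\underline{Hardness:} Let $K\in\pspace$. On input $\#w$, let $M$ run a
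deterministic polynomial-space decider for $K$ on $w$ and give the opposite
answer. Then $K=K(M,0)$. Lemma~\ref{lem:sim} reduces $K$ to \ssat, and also to
\smin with $B^L=|V|$ and $B^F=2^{|V|}$.
\end{proof}

\section{Restricted Stackelberg Planning}

\subsection{Plans of Polynomial Length}

Fix any polynomial $p$ with $p(\ell)\ge\ell$ for all $\ell\ge 0$.\footnote{This
normalization loses nothing. Membership holds for every polynomial, and
hardness extends to every polynomial that tends to infinity by padding the task
with unused facts.}

\begin{definition}[\spoly]
\spoly is \smin restricted to positive action costs and to bounds
$B^L,B^F\le p(\ell)$, where $\ell=|V|+|A^L|+|A^F|$.
\end{definition}

For the lower bound, we only have to apply Lemma~\ref{lem:sim} to another
machine.

\begin{theorem}\label{thm:poly}
\spoly is \sigtwo-complete.
\end{theorem}

\begin{proof}
\underline{Membership:} We argue as \citet{bs} do. An instance is positive iff
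there is a leader plan of cost at most $B^L$ after which every follower
sequence of cost below $B^F$ fails to be a plan. Costs are positive integers,
so both sequences have at most $p(\ell)$ actions and can be checked in
polynomial time. This is a condition of the form~\eqref{eq:sigma}.

\underline{Hardness:} Let $K$, $r$ and $R$ be as in~\eqref{eq:sigma}. On input
$x\#w$, let $M$ guess $y\in\{0,1\}^{|x|}$ and accept iff $R(w,x,y)$ is false.
Then $M$ runs in polynomial time and $K=K(M,r)$. Lemma~\ref{lem:sim} reduces
$K$ to \spoly with $B^L=B^F=|V|\le p(\ell)$.
\end{proof}

This completes the proof of the main result. All three lower bounds hold for
unit costs, a single goal fact, and at most three preconditions per action, all
of them positive.

\subsection{Delete-Free Tasks}

A reader who takes the completeness of QBF for granted, and is interested only
in Theorem~\ref{thm:poly}, can also avoid the original gadgets. It suffices to
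let an assignment action mark the clauses that it satisfies, and to let the
follower assign whatever the leader has skipped. The following statement is
already implied by the reduction in Theorem~4 of \citet{bs}; the point is that
one action schema proves it.

\begin{proposition}\label{prop:qbf}
\spoly is \sigtwo-hard for unit-cost actions that have one precondition and no
delete effects.
\end{proposition}

\begin{proof}
Let $\psi$ be a set of clauses over $N\ge1$ variables, partitioned into $X$ and
$Y$. It is \sigtwo-complete to decide whether some assignment to $X$ has no
extension to a model of $\psi$ \citep{stockmeyer,wrathall}. Set
$V=X\cup Y\cup\psi$, $I=\emptyset$ and $G^F=\psi$, where the fact $v$ means
that the variable $v$ has been assigned. For each literal $\lambda$ over a
variable $v$, define a unit-cost action by
\[
\pre(a_\lambda)=\neg v,\qquad
\add(a_\lambda)=\{v\}\cup\{C\in\psi\mid\lambda\in C\},\qquad
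\del(a_\lambda)=\emptyset .
\]
The follower gets all these actions, and the leader gets copies of those with
$v\in X$. Let $B^L=N$ and $B^F=N+1\le\ell$.

A sequence is applicable in $I$ iff it lists a partial assignment, each
variable at most once, and it adds exactly the clauses that contain a listed
literal. So the leader chooses a partial assignment $\alpha$ to $X$, at cost at
most $N$. The follower's cost is at most $N$ if $\alpha$ extends to a model of
$\psi$, and $\infty$ otherwise. If $\alpha$ has no such extension, then neither
does any completion of $\alpha$ to all of $X$. Hence the two instances have the
same answer.
\end{proof}

\section{Meta-Operator Verification}

An action $\sigma\notin A$ is a \emph{meta-operator} for a classical task $\Pi$
if the task's own actions can reproduce its effect in every reachable state in
which it is applicable \citep{pham}.

\begin{definition}[Meta-Operator Verification]
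Given $\Pi$ and $\sigma$, \mver asks whether $d_A(I,s)<\infty$ implies
$d_A(s,s\apply{\sigma})<\infty$ for all $s\models\pre(\sigma)$. In \pmver,
action costs are positive and bounds $B^P,B^M\le p(|V|+|A|)$ are given. It asks
whether $d_A(I,s)\le B^P$ implies $d_A(s,s\apply{\sigma})\le B^M$ for all
$s\models\pre(\sigma)$.
\end{definition}

\citet[Theorems~10 and~11]{bs} classify these problems with two further
reductions. The construction of Lemma~\ref{lem:sim} replaces both. We borrow
from their Theorem~10 the trick of erasing the state at the end.

\begin{theorem}\label{thm:meta}
\mver is \pspace-complete, and \pmver is \pitwo-complete.
\end{theorem}

\begin{proof}
\underline{Membership:} For \mver, loop over all $s$ and apply
Lemma~\ref{lem:dist}. For \pmver, quantify universally over the sequence that
reaches $s$, and existentially over the sequence from $s$ to $s\apply{\sigma}$.
Both have polynomial length.

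\underline{Hardness:} By adding a new start state to $M$, we may assume that
$q_0\ne\qacc$ and that $q_0$ is never re-entered. Take the task of
Lemma~\ref{lem:sim} and merge the two action sets. Replace $q_0$ in $I$ by a
new fact $z$, and make $z$ an additional precondition of the former leader
actions. Add the action $\{z\}\to\{q_0\}$, and a unit-cost action that requires
$\qacc$ and deletes all facts. Let $\sigma$ require $q_0$ and delete all facts.

The reachable states that contain $q_0$ are exactly the $s_x$, and each is
reached at cost at most $n+1$. From $s_x$, the only way to reach
$s_x\apply{\sigma}=\emptyset$ is an accepting run on $x\#w$ followed by the
erasing action. If $M$ runs in polynomial time, this costs at most $m+1$. So
$\sigma$ is a meta-operator iff $w\notin K(M,r)$, and for polynomial-time $M$
the answer is the same under the bounds $B^P=B^M=m+1\le|V|$. With the machines
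from Theorems~\ref{thm:pspace} and~\ref{thm:poly}, the complement of $K(M,r)$
ranges over all of \pspace and all of \pitwo, respectively.
\end{proof}

\section{Related Work}

The classifications proved here are all due to \citet{bs}, and our
contribution is the proof. Their paper also enumerates states, though only for
meta-operator verification. It further classifies Stackelberg planning by the
number of preconditions and effects (their Theorems~4--9), which we do not
reprove.

Machine simulations are a standard tool in planning complexity.
\citet{bylander} used one for classical planning, and \citet{rintanen04}
simulated alternating machines for planning under partial observability.
Lemma~\ref{lem:sim} adds only the leader's action and the count of steps.
Results on polynomial-length planning beyond NP are commonly derived from QBF
instead \citep{rintanen99,turner}. Proposition~\ref{prop:qbf} belongs to that
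line of work, and its use of one goal fact per clause goes back to Bylander's
reductions from satisfiability.

There are also general methods for moving a hardness proof up the polynomial
hierarchy. \citet{liberatore} adds quantifiers to a reduction one at a time.
\citet{gjow} lift solution-preserving reductions between NP problems to their
multilevel versions. Our argument shares the principle that a reduction which
keeps the first player's choices visible can be reused one level higher. It
needs no lifting framework, because STRIPS executes the verifier directly.

\section{Conclusion}

The \pspace-hardness of Stackelberg planning, and its \sigtwo-hardness under
positive costs and polynomial cost bounds, come from the same construction. The
leader chooses an input and the follower searches for an accepting run. The
number of facts reflects the machine's space, and the length of the follower's
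plan is its running time. Together with one shortest-path recursion and the
usual guess-and-check argument, this proves both completeness results from the
definitions.

\end{document}
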